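# Causal Singular Value Decomposition of Cramped MIMO LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that a phase condition allows a multi-input multi-output (MIMO) system to be diagonalized by stable and uniformly conditioned compensators. Let $G$ be an $m\times m$ real rational transfer matrix that is analytic and cramped throughout the open right half plane. Every stable system with $\mathcal H_\infty$ phase less than $\pi$ is of this kind. We prove that $G=U\,\mathrm{diag}(g_1,\dots,g_m)V$, where the scalar systems $g_k$ follow the singular values of $G$, and $U^{\pm1},V^{\pm1}$ are stable with norms bounded in terms of $m$ alone. For strictly proper plants in this class, feedback design with scalar frequency weights is therefore equivalent to $m$ scalar designs, up to a factor depending only on $m$. No such uniform decomposition exists for general stable minimum-phase systems. The general constant is not computed. When the field angle is bounded away from $\pi$, we also give a closed-form design reduction with an explicit constant.

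## I. Introduction

For a stable minimum-phase single-input single-output (SISO) plant, the magnitude plot determines the plant up to sign, and hence determines what feedback can achieve. For a MIMO plant, the magnitude plot consists of the singular values [1], and one would like to treat each of them as a SISO plant. The obstacle is causality. The singular vectors vary with frequency and are in general not frequency responses of stable systems. Their variation produces additional terms in the multivariable gain-phase relations [2], [3].

Several lines of research address this obstacle. The characteristic locus method [4] and the reversed-frame method [5] approximate the eigenvectors or singular vectors by realizable compensators. Hovd, Braatz and Skogestad [6] proved that optimal design splits into SISO problems when the singular vectors are constant. The analytic singular value decomposition (SVD) [7] allows varying directions, but its factors are generally noncausal. The Smith form over the stable rational functions [8] has stable and stably invertible factors, but gives no bound on their norms. Over $H^\infty$, the general diagonalization theorem of Nordgren [9] gives only quasi-equivalence.

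Chen, Wang, Khong and Qiu [10] defined the phase response of systems whose frequency responses are *cramped*, meaning that the numerical range excludes the origin. This concept and its developments [11]–[14] have mainly been used to certify feedback stability. We show that it also has a structural consequence. Every $m\times m$ real rational system that is analytic and cramped in the open right half plane can be written as
$$G=U\,\mathrm{diag}(g_1,\dots,g_m)\,V,\qquad \|U^{\pm1}\|_\infty,\ \|V^{\pm1}\|_\infty\le\kappa_m ,$$
where $|g_k|$ is within a factor $3m^3$ of the $k$th singular value. The constant $\kappa_m$ does not depend on the order, damping or condition number of $G$, nor on how close its field angle is to $\pi$. We call this a *causal SVD*. For strictly proper plants it extends the reduction of [6] to varying singular vectors, at the price of a factor $\kappa_m^2$ in each closed-loop gain at each frequency.

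The proof has two parts. Crampedness implies that each singular value is comparable to the modulus of a scalar analytic function on the whole half plane. A pivot theorem, which is a bilinear version of the corona theorem, then turns these scalar estimates into a factorization. The second part uses an indirect argument, and gives neither a value of $\kappa_m$ nor a bound on the orders of $U$ and $V$.

Section II collects estimates for cramped matrices, and Section III applies them to systems. The pivot theorem is proved in Section IV and the causal SVD in Section V. Section VI treats feedback design, and Section VII concludes.

We write $\mathbb C_+$ for the open right half plane, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the trace norm. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_m$. A *unit* is a square matrix over $\mathcal{RH}_\infty$ whose inverse is also over $\mathcal{RH}_\infty$.

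## II. Gains of a Cramped Matrix

A matrix $C\in\mathbb C^{m\times m}$ is cramped if $0\notin W(C)=\{x^*Cx:\|x\|=1\}$. The set $W(C)$ is compact and convex and contains the eigenvalues. For cramped $C$ it therefore subtends an angle less than $\pi$ at the origin, called the field angle. The inverse of a cramped matrix is cramped.

Singular value estimates that depend on the field angle can be found in [15]. We need an elementary estimate that does not.

**Lemma 1.** Let $C$ be cramped, with eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_m|$. Then
$$\frac{|\lambda_k|}{\sqrt2\,m}\le\sigma_k(C)\le\sqrt2\,m\,|\lambda_k| .$$

*Proof.* After a scalar rotation and a unitary similarity, $C+C^*>0$ and $C$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_m$. The $2\times2$ principal minors of $C+C^*$ give $|c_{il}|^2\le4|\lambda_i||\lambda_l|$ for $i<l$. The first $k-1$ rows of $C$ have rank at most $k-1$, so $\sigma_k(C)$ is at most the Frobenius norm of the remaining rows. This is at most $\sqrt2\sum_{i\ge k}|\lambda_i|$, which proves the upper bound. The lower bound is the upper bound for $C^{-1}$. ∎

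Sorting numbers by modulus is not an analytic operation. The next lemma gives a rational substitute. Let $e_k(\mu)$ be the $k$th elementary symmetric function of $\mu=(\mu_1,\dots,\mu_m)$, with $e_0=1$, and put $\gamma_k=e_k/e_{k-1}$.

**Lemma 2.** Let $|\mu_1|\ge\dots\ge|\mu_m|>0$, and suppose the $\mu_i$ lie in a sector of angle $\delta<\pi$ with vertex at the origin. Put $\rho=\cos(\delta/2)$. Then $e_k(\mu)\ne0$ for $k=1,\dots,m$, and
$$\frac{\rho}{k}\,|\mu_k|\le|\gamma_k(\mu)|\le\frac{m+1-k}{\rho}\,|\mu_k| .\tag{1}$$

*Proof.* Rotate so that $|\angle\mu_i|\le\delta/2$. For $a,b\in\mathbb C_+$ write $a:b=ab/(a+b)$. With $x=b/(a+b)$ we have $a:b=a|x|^2+b|1-x|^2$. Minimizing the real part of the right side over $x$ shows that $\mathrm{Re}(a:b)\ge(\mathrm{Re}\,a):(\mathrm{Re}\,b)$.

We claim that $\mathrm{Re}\,\gamma_k(\mu)\ge\gamma_k(\mathrm{Re}\,\mu)>0$ for any number $m\ge k$ of variables. This is clear for $k=1$. Let $\mu^{(i)}$ denote $\mu$ with $\mu_i$ deleted. The identities
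$$ke_k(\mu)=\sum_i\mu_ie_{k-1}(\mu^{(i)}),\qquad e_{k-1}(\mu)=e_{k-1}(\mu^{(i)})+\mu_ie_{k-2}(\mu^{(i)})$$
give a recursion of the type used by Marcus and Lopes [16]:
$$k\gamma_k(\mu)=\sum_i\mu_i:\gamma_{k-1}(\mu^{(i)}).$$
The claim follows by induction on $k$, and with it $e_k(\mu)\neq0$.

For $a_1\ge\dots\ge a_m>0$ we have $ke_k(a)\ge a_ke_{k-1}(a)$, since every set of $k-1$ indices omits one of $1,\dots,k$. The $k$th largest of the numbers $\mathrm{Re}\,\mu_i$ is at least $\rho|\mu_k|$, so the lower bound in (1) follows. The upper bound follows from it and the identity $\gamma_k(\mu)\,\gamma_{m+1-k}(\mu_1^{-1},\dots,\mu_m^{-1})=1$. ∎

## III. Systems Cramped in the Right Half Plane

A square real rational matrix $G$ is called *$\mathbb C_+$-cramped* if it has no poles in $\mathbb C_+$ and $G(s)$ is cramped for every $s\in\mathbb C_+$. Poles and zeros on the imaginary axis and at infinity are allowed.

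Recall from [10] that the $\mathcal H_\infty$ phase of $G\in\mathcal{RH}_\infty^{m\times m}$ is
$$\Phi_\infty(G)=\sup_{\omega\in\mathbb R,\ \|x\|=1}\angle\,x^*G(j\omega)x ,$$
provided that $W(G(j\omega))$ avoids $(-\infty,0]$ for all $\omega\in\mathbb R$.

**Lemma 3.** A real rational $G$ is $\mathbb C_+$-cramped in each of the following cases.

1. $G\in\mathcal{RH}_\infty^{m\times m}$ and $\Phi_\infty(G)<\pi$.
2. $G$ is positive real and $G(1)+G(1)^*>0$.

*Proof.* Fix a unit vector $x$ and put $f=x^*Gx$. In the first case, conjugate symmetry of $G$ gives $|\angle f(j\omega)|\le\Phi_\infty(G)$. If $f$ has relative degree $r\ge0$ and $n$ zeros in $\mathbb C_+$, its argument changes by $-\pi(r+2n)$ along the imaginary axis. This change is less than $2\pi$ in modulus, so $n=0$. In the second case, $\mathrm{Re}\,f$ is nonnegative and harmonic in $\mathbb C_+$ and positive at $1$, hence positive throughout. ∎

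**Example 1.** Consider a flexible structure with collocated force actuators and velocity sensors,
$$G(s)=\sum_{i=1}^N\frac{s\,\psi_i\psi_i^{T}}{s^2+2\zeta_i\omega_is+\omega_i^2},\qquad\zeta_i,\omega_i\ge0,$$
where the $\psi_i$ span $\mathbb R^m$. By Lemma 3 it is $\mathbb C_+$-cramped, and so is the position response $G(s)/s$. Near an isolated, lightly damped resonance, the dominant singular vector is close to the direction of $\psi_i$. It can thus visit arbitrarily many prescribed directions.

**Lemma 4.** Let $G$ be $m\times m$ and $\mathbb C_+$-cramped. There are real rational $g_1,\dots,g_m$, without poles or zeros in $\mathbb C_+$, such that
$$\frac{1}{3m^3}\le\frac{|g_k(s)|}{\sigma_k(G(s))}\le3m^3,\qquad s\in\mathbb C_+ .\tag{2}$$

*Proof.* The entry $f=G_{11}$ has no zeros in $\mathbb C_+$. The numerical range of $F(s)=G(s)/f(s)$ contains $1$ and lies in an open half plane bounded by a line through the origin. It therefore avoids $(-\infty,0]$. The principal square root $F(s)^{1/2}$ is analytic in $\mathbb C_+$, and its eigenvalues $\mu(s)$ lie in a sector of angle $\pi/2$. Put
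$$h_k(s)=f(s)\,\gamma_k(\mu(s))^2 .$$
Up to sign, the $e_k(\mu(s))$ are the coefficients of the characteristic polynomial of $F(s)^{1/2}$. Hence $h_k$ is analytic, algebraic and conjugate symmetric. By Lemmas 1 and 2, it satisfies (2) with $2\sqrt2$ in place of $3$.

It remains to make $h_k$ rational. By the local Smith–McMillan form, $\sigma_k(G(s))$ is comparable to an integer power of $|s-s_0|$ near each $s_0\in j\mathbb R$, and to an integer power of $|s|$ near infinity. Only finitely many exponents are nonzero, and conjugate points have equal exponents. Hence there is a real rational $r_k$, with finite poles and zeros in $j\mathbb R\cup\{-1\}$, such that $h_k/r_k$ and $r_k/h_k$ are bounded in $\mathbb C_+$.

By its Puiseux expansions, the bounded algebraic function $h_k/r_k$ extends continuously to the closed half plane, including infinity. It is therefore a uniform limit of real polynomials in $(1-s)/(1+s)$. Take $g_k$ to be $r_k$ times a sufficiently close approximant. ∎

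## IV. Pivot Theorem

A matrix or vector over a commutative ring is called *coprime* if its entries generate the whole ring. A *pivot* of a matrix $A$ is a pair consisting of a row $u$ and a column $v$ with $uAv=1$. Coprimeness means that $\mathrm{tr}(RA)=1$ for some matrix $R$, and a pivot requires in addition that $R=vu$. Our aim is to find pivots with uniformly bounded norms.

### A. Tools from function theory

Let $\mathcal H$ be the real Banach algebra of bounded analytic functions on $\mathbb C_+$ that are symmetric, that is, $f(\bar s)=\overline{f(s)}$. Besides the Beurling–Lax theorem, we use three known results.

**(F1)** *Corona theorem* [17], [18, Ch. VIII]. If $f_1,\dots,f_N\in\mathcal H$ have norm at most $1$ and $\sum|f_i|\ge\eta>0$ on $\mathbb C_+$, then $\sum f_ih_i=1$ for some $h_i\in\mathcal H$ with norms bounded in terms of $N$ and $\eta$. Symmetric solutions are obtained by averaging with the reflected ones.

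**(F2)** *Wolff's lemma* [18, Ch. VIII], combined with Uchiyama's lemma [19, App. 3]. Let $\Gamma$ and $\psi$ be smooth near the closed unit disc, with $0\le\psi\le M$ and $|\Gamma|^2+|\partial\Gamma|\le\Delta\psi$ on the disc. Then $\bar\partial b=\Gamma$ has a solution that is $C^1$ in the disc, continuous on its closure, and bounded on the unit circle in terms of $M$.

**(F3)** *Topological stable rank.* Coprime pairs are dense in $\mathcal H\times\mathcal H$. This is due to Mortini and Wick [20], following the theorem of Suárez [21] for complex $H^\infty$.

The next lemma is a variant of an interpolation theorem of Carleson [17]. Related approximation theorems appear in [22].

**Lemma 5.** Let $f$ be analytic with $|f|\le L$ on a simply connected domain $D\subset\mathbb C_+$. Let $h$ be analytic with $|h|\le1$ on $D_\eta=\{s\in D:|f(s)|<\eta\}$. Then there is an analytic $H$ on $D$ with
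$$|H|\le C\ \text{ on }D,\qquad|H-h|\le C|f|\ \text{ on }D_\eta ,$$
where $C$ depends only on $L$ and $\eta$.

*Proof.* Map $D$ conformally onto the unit disc. By dilation and Montel's theorem, we may assume that the hypotheses hold on a slightly larger disc. All constants below depend only on $L$ and $\eta$.

Choose smooth $\chi,\chi_1:\mathbb C\to[0,1]$ as follows. The function $\chi$ equals $1$ for $|w|\le\eta/3$ and $0$ for $|w|\ge\eta/2$. The function $\chi_1$ equals $1$ for $|w|\le\eta/2$ and has compact support in $|w|<\eta$. Extending products by zero, put
$$\Gamma=\frac{h\,\bar\partial(\chi\circ f)}{f},\qquad\psi=\chi_1(f)^2|h|^2+C_1|f|^2 .$$
Since $\Gamma=h\,\chi_{\bar w}(f)\overline{f'}/f$, we have
$$|\Gamma|^2+|\partial\Gamma|\le C_2\big(\chi_1(f)^2|h'|^2+|f'|^2\big).$$
Also,
$$\partial\bar\partial\big(\chi_1(f)^2|h|^2\big)\ge\chi_1(f)^2|h'|^2-C_3\chi_1(f)|h'||f'|-C_3|f'|^2 .$$
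For large $C_1$ it follows that $\Delta\psi\ge\chi_1(f)^2|h'|^2+|f'|^2$. Hence (F2) applies with $C_2\psi$ and gives $b$ with $\bar\partial b=\Gamma$ and $|b|\le C_4$ on the circle.

The function $H=\chi(f)h-fb$ is analytic, and $|H|\le1+LC_4$ by the maximum principle. This bounds $b$ where $|f|\ge\eta/3$. Where $|f|<\eta/3$, the function $b$ is analytic, so the maximum principle bounds it there too. Finally, $|H-h|\le|f||b|+1-\chi(f)\le C|f|$ on $D_\eta$. ∎

### B. An algebra of sequences

To obtain uniform bounds, we work in the Banach algebra $\mathfrak B$ of bounded sequences in $\mathcal H$. Its elements are the bounded symmetric analytic functions on $\mathbb X=\mathbb N\times\mathbb C_+$. By (F1), finitely many of them are coprime exactly when the sum of their moduli is bounded away from zero on $\mathbb X$.

Consider two properties of a commutative unital real Banach algebra $B$.

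**(D)** Coprime pairs are dense in $B^2$.

**(R)** For every closed ideal $\mathcal I$, every coprime matrix over $B/\mathcal I$ whose $2\times2$ minors vanish has a pivot.

Both properties pass to quotients by closed ideals. Property (R) expresses the triviality of certain line bundles. For complex $H^\infty$, the underlying topological fact is due to Suárez [23].

**Lemma 6.** The algebra $\mathfrak B$ has properties (D) and (R).

*Proof of (D).* We pack a sequence into one function, as in the universal functions of Heins [24]. Let $x=(x_\nu)\in\mathfrak B^2$ and $\varepsilon>0$. Let $\nu_1,\nu_2,\dots$ list every index infinitely often, and put
$$t_l=2^{l^2},\qquad\beta_l(s)=\frac{ls}{(1+ls)(1+s/l)},\qquad F(s)=\sum_{l\ge1}\beta_l(s/t_l)\,x_{\nu_l}(s/t_l).$$
On $\mathbb C_+$ we have $|\beta_l(s)|\le\min\{1,l|s|,l/|s|\}$, and $\beta_l\to1$ locally uniformly. The numbers
$$\theta_i=\sum_{l<i}l\,t_l/t_i+\sum_{l>i}l\,t_i/t_l$$
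are finite and tend to zero. We get $\|F(s)\|\le(2+\theta_i+\theta_{i+1})\|x\|$ for $t_i\le|s|\le t_{i+1}$, and $\|F(s)\|\le(1+\theta_1)\|x\|$ for $|s|\le t_1$. Hence $F\in\mathcal H\times\mathcal H$. The same estimates show that $F(t_is)-x_{\nu_i}(s)\to0$ locally uniformly.

By (F3), there is $\tilde F$ within $\varepsilon$ of $F$ with $\|\tilde F(s)\|\ge\eta>0$ on $\mathbb C_+$. For each $\nu$, let $\tilde x_\nu$ be a locally uniform limit of $\tilde F(t_is)$ along a subsequence of the indices with $\nu_i=\nu$. Then $\|\tilde x_\nu-x_\nu\|_\infty\le\varepsilon$ and $\|\tilde x_\nu(s)\|\ge\eta$, with $\eta$ independent of $\nu$. So $(\tilde x_\nu)$ is a coprime pair within $\varepsilon$ of $x$.

*Proof of (R).* Lift the given matrix to a matrix $A$ over $\mathfrak B$, and choose $R$ with $\mathrm{tr}(RA)\equiv1$ modulo $\mathcal I$. It suffices to find a pivot modulo $\mathcal I$ for the $n\times n$ matrix $E=RA$. Let $f_1,\dots,f_N\in\mathcal I$ be the function $\mathrm{tr}E-1$ and the $2\times2$ minors of $E$. Put
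$$\Omega_0=\mathbb X,\qquad\Omega_l=\{|f_1|<\eta,\dots,|f_l|<\eta\},\qquad\Omega=\Omega_N .$$
By the maximum principle, all components of these sets are simply connected.

On $\Omega$, the coefficients of $\det(tI-E)$ differ from those of $t^{n-1}(t-1)$ by $O(\eta)$. Fix $\eta$ so small that $E$ has exactly one eigenvalue $\lambda$, counted with multiplicity, in $|t-1|<1/2$, and has uniformly bounded resolvent on $|t-1|=1/2$. The corresponding Riesz projection $\Pi$ has rank one and is bounded, analytic and symmetric on $\Omega$.

Identify a component of $\Omega$ with the unit disc. The space $\Pi H^2(\mathbb C^n)$ is closed and shift invariant. By the Beurling–Lax theorem it equals $vH^2$ for an inner column $v$, unique up to a constant of modulus one. Thus $\Pi=vw$ for a row $w$ over $H^2$. On the circle $\|w\|=\|\Pi\|$, so $w$ is bounded by $\sup\|\Pi\|$. Moreover $wv=\mathrm{tr}\,\Pi=1$.

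These factors can be chosen symmetric. If two components are exchanged by conjugation, define the factors on the second by reflection. On a self-conjugate component, use a symmetric conformal map. Uniqueness then gives $\overline{v(\bar s)}=\zeta v(s)$ with $|\zeta|=1$, and we replace $v,w$ by $\zeta^{1/2}v,\zeta^{-1/2}w$. With $u=w/\lambda$, we now have bounded symmetric analytic $u,v$ on $\Omega$ such that $uEv=1$.

Apply Lemma 5 to their entries, with $f=f_l$ on each component of $\Omega_{l-1}$, successively for $l=N,\dots,1$. The constants do not depend on the component. Averaging the results with their reflections gives $\tilde u,\tilde v$ over $\mathfrak B$ with
$$|\tilde uE\tilde v-1|\le C\sum_l|f_l|\quad\text{on }\Omega .$$
Off $\Omega$ we have $\sum|f_l|\ge\eta$. Hence $|\tilde uE\tilde v|+\sum|f_l|$ is bounded away from zero on $\mathbb X$. By (F1), $\tilde uE\tilde v$ is invertible modulo $\mathcal I$, and dividing $\tilde u$ by it gives a pivot. ∎

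### C. Existence of bounded pivots

The next lemma removes the rank restriction from (R). For $2\times2$ matrices, related reductions modulo the determinant are studied in [25].

**Lemma 7.** If $B$ has properties (D) and (R), then every coprime matrix over $B$ has a pivot.

*Proof.* We use induction on the number $n$ of columns, for all such algebras simultaneously. The case $n=1$ is the definition of coprimeness. Let $A$ have $n\ge2$ columns. We use repeatedly that a dense ideal of a unital Banach algebra is the whole algebra.

Let $\mathcal J$ be the closed ideal generated by the $2\times2$ minors of $A$. By (R), some $u_0Av_0$ is invertible modulo $\mathcal J$. This persists under small changes of $v_0$, so by (D) we may assume that the first two entries of $v_0$ are coprime. A coprime pair is the first column of a $2\times2$ matrix of determinant one. Hence $v_0$ is the first column of an invertible block triangular matrix. Multiplying $A$ on the right by this matrix leaves $\mathcal J$ unchanged. We may thus assume that
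$$A=\begin{bmatrix}x&A_1\end{bmatrix},$$
where the entries of the column $x$, together with $\mathcal J$, generate $B$.

Let $\mathcal K$ be the closed ideal generated by the entries of $x$. If $\mathcal K=B$, then $x$ is coprime and we are done. Otherwise, the $2\times2$ minors of $A_1$ generate $B/\mathcal K$. By induction, $A_1$ has a pivot $(u_1,v_1)$ over $B/\mathcal K$. Modulo every maximal ideal of this quotient, $A_1$ has rank at least two, so $A_1-A_1v_1u_1A_1$ is nonzero. The latter matrix is therefore coprime over $B/\mathcal K$, and by induction it has a pivot $(u_2,v_2)$. Consequently
$$\det\left(\begin{bmatrix}u_1\\u_2\end{bmatrix}A_1\begin{bmatrix}v_1&v_2\end{bmatrix}\right)=1\quad\text{in }B/\mathcal K .$$

Lift the two outer factors to matrices $L_0$ and $Z$ over $B$. Put $d=\det(L_0A_1Z)$ and $L=\mathrm{adj}(L_0A_1Z)L_0$. Then $LA_1Z=dI_2$ and $d\equiv1$ modulo $\mathcal K$. Hence $ax+bd=1$ for some row $a$ and scalar $b$. For a column $y\in B^2$, direct multiplication gives
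$$(L+ya)\,A\begin{bmatrix}1\\bZy\end{bmatrix}=Lx+y+b\,(aA_1Zy)\,y .\tag{3}$$
As a map from $B^2$ to itself, the right side has the identity as its derivative at $y=0$. By the inverse function theorem, its range contains an open set. By (D), we can choose $y$ so that (3) is a coprime pair. Multiplying (3) by a left inverse of this pair gives a pivot of $A$. ∎

**Theorem 1 (Pivot theorem).** For every $m$ and $a\ge1$ there is $M(m,a)<\infty$ with the following property. If $A\in\mathcal{RH}_\infty^{m\times m}$ satisfies $a^{-1}\le\|A(s)\|\le a$ on $\mathbb C_+$, then $A$ has a pivot over $\mathcal{RH}_\infty$ with $\|u\|_\infty,\|v\|_\infty\le M(m,a)$.

*Proof.* First consider the statement with $\mathcal H$ in place of $\mathcal{RH}_\infty$. If it failed, there would be matrices $A_\nu$ satisfying the bounds and having no pivot with norms at most $\nu$. The sequence $(A_\nu)$ is a coprime matrix over $\mathfrak B$. By Lemmas 6 and 7 it has a pivot over $\mathfrak B$, a contradiction.

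Now let $A$ be rational, and use the variable $z=(1-s)/(1+s)$. For some $r>1$, the matrix $A$ is analytic in $|z|<r$ and satisfies the bounds there with $2a$ in place of $a$. The first part, applied on this larger disc, gives a pivot bounded in terms of $m$ and $a$. Replace $u,v$ by Taylor polynomials so close to them that, on $|z|\le1$, their norms increase by at most $1$ and $|uAv-1|\le1/2$. These polynomials have real coefficients. Dividing $u$ by $uAv$ completes the proof. ∎

## V. Causal Singular Value Decomposition

A unit that is unitary on the imaginary axis is constant. Frequency-dependent factors that are stable and stably invertible therefore cannot be unitary, and we ask instead that they be uniformly conditioned. The following criterion does not involve phases.

**Theorem 2 (Smith form with bounds).** Let $G$ be an $m\times m$ real rational matrix without poles in $\mathbb C_+$. Let $g_1,\dots,g_m$ be real rational, without poles or zeros in $\mathbb C_+$, and suppose that
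$$a^{-1}|g_k(s)|\le\sigma_k(G(s))\le a\,|g_k(s)|,\qquad s\in\mathbb C_+,\quad k=1,\dots,m .\tag{4}$$
Then $G=U\,\mathrm{diag}(g_1,\dots,g_m)V$ for units $U,V$ such that $\|U^{\pm1}\|_\infty$ and $\|V^{\pm1}\|_\infty$ are bounded in terms of $m$ and $a$.

*Proof.* We use induction on $m$. The matrix $A=G/g_1$ is rational and bounded in $\mathbb C_+$, so it satisfies the hypotheses of Theorem 1. For $m=1$ take $U=A$ and $V=1$. For $m\ge2$, let $(u,v)$ be the pivot given by Theorem 1, and put $w=uA$, so that $wv=1$.

We complete $v$ to a unit by the standard argument for Tolokonnikov's lemma [19, App. 3]. Since $\mathcal{RH}_\infty$ is a principal ideal domain [8], the kernel of $w$ has a basis $N$, and $V_0=[\,v\ \ N\,]$ is a unit. In particular, $N$ has full column rank on the extended imaginary axis. Dividing it on the right by a spectral factor, we may assume that $N^*N=I$ there. On the axis,
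$$V_0^{-1}=\begin{bmatrix}w\\N^*(I-vw)\end{bmatrix}.$$
Hence $\|V_0^{\pm1}\|_\infty\le b$, where $b$ depends only on $m$ and $a$. The transposed construction gives a unit $U_0=\begin{bmatrix}u\\\tilde N\end{bmatrix}$ with $\tilde NAv=0$, $\|\tilde N\|_\infty=1$ and $\|U_0^{\pm1}\|_\infty\le b$. Then
$$U_0GV_0=\mathrm{diag}(g_1,G_1),\qquad G_1=\tilde NGN .$$

On $\mathbb C_+$ we have $\|G_1\|\le\|G\|\le a|g_1|$. The ordered singular values of $\mathrm{diag}(ag_1,G_1)$ are therefore $a|g_1|,\sigma_1(G_1),\dots,\sigma_{m-1}(G_1)$. They are within a factor $ab^2$ of those of $G$. So $G_1$ and $g_2,\dots,g_m$ satisfy (4) with constant $a^2b^2$, and the induction hypothesis applies. ∎

We now obtain the main result.

**Theorem 3 (Causal SVD).** For every $m$ there is $\kappa_m<\infty$ such that every $m\times m$ real rational $\mathbb C_+$-cramped system $G$ has a factorization
$$G=U\,\mathrm{diag}(g_1,\dots,g_m)\,V\tag{5}$$
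with the following properties.

1. $U,U^{-1},V,V^{-1}$ belong to $\mathcal{RH}_\infty^{m\times m}$ and have norms at most $\kappa_m$.
2. Each $g_k$ is real rational, has no poles or zeros in $\mathbb C_+$, and satisfies (2).

In particular, this holds for every $G\in\mathcal{RH}_\infty^{m\times m}$ with $\Phi_\infty(G)<\pi$.

*Proof.* Apply Theorem 2 with $a=3m^3$ to the functions of Lemma 4. The last statement follows from Lemma 3. ∎

By continuity, (2) also holds on the imaginary axis away from poles and zeros. For the structures of Example 1, a single constant serves for all numbers of modes, mode shapes and damping ratios.

Theorem 3 gives a MIMO counterpart of the fact that the magnitude plot determines a minimum-phase system.

**Corollary 1.** If two $m\times m$ $\mathbb C_+$-cramped systems $G$ and $\tilde G$ have the same singular value plots, then $\tilde G=U_1GV_1$ for units with $\|U_1^{\pm1}\|_\infty,\|V_1^{\pm1}\|_\infty\le9m^6\kappa_m^2$.

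*Proof.* Factor both systems as in (5). The rational functions $(\tilde g_k/g_k)^{\pm1}$ have no poles in $\mathbb C_+$ and are bounded by $9m^6$ on the axis. Take $U_1=\tilde U\,\mathrm{diag}(\tilde g_k/g_k)\,U^{-1}$ and $V_1=V^{-1}\tilde V$. ∎

The phase condition cannot be replaced by the minimum-phase property, even if the eigenvalues are positive constants.

**Example 2.** For $t>1$, let
$$G_t(s)=\begin{bmatrix}1/t&t\,\frac{1-s}{1+s}\\0&1/t\end{bmatrix}.$$
This is a unit. Its singular values on the axis are constants, with $\sigma_1\ge t$ and $\sigma_2\le t^{-3}$.

Suppose that $G_t=UDV$, where $D$ is diagonal and $U,V$ are units with $\|U^{\pm1}\|_\infty,\|V^{\pm1}\|_\infty\le\kappa<\sqrt t$. At each frequency, one diagonal entry of $D$ has modulus at least $t/\kappa^2>1$, and the other has modulus less than $1$. By continuity, the larger one is always the same entry $d$. Since $1/d$ is stable, $|d(1)|>1$. However, $G_t(1)=I/t$ gives $|d(1)|\le\kappa^2/t<1$. Thus every diagonalization has $\kappa\ge\sqrt t$, which is unbounded although the size and order of $G_t$ are fixed.

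## VI. Reduction of MIMO Design to SISO Designs

Let $P=fG$ be a strictly proper plant, where $G$ is $\mathbb C_+$-cramped and $f\ne0$ is a real rational scalar. The factor $f$ may be unstable or nonminimum-phase. For a proper real rational controller $K$, put $S_o=(I+PK)^{-1}$ and $S_i=(I+KP)^{-1}$. We write $\mathcal T(P,K)$ for any one of the six closed-loop maps
$$S_o,\quad S_i,\quad I-S_o,\quad I-S_i,\quad KS_o,\quad S_oP .$$
The controller stabilizes $P$ if all six are stable. Since the list includes the control effort $KS_o$ and the disturbance response $S_oP$, the design problem is not settled by inverting the plant.

### A. The general reduction

**Theorem 4 (Design reduction).** Let $P=fG$ be as above, and put $p_k=fg_k$, with $g_k$ from (5). The following statements hold at all frequencies and for all six maps simultaneously.

1. If $c_k$ stabilizes $p_k$ for each $k$, then $K=V^{-1}\mathrm{diag}(c_k)U^{-1}$ stabilizes $P$, and
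$$\|\mathcal T(P,K)(j\omega)\|\le\kappa_m^2\max_k|\mathcal T(p_k,c_k)(j\omega)| .$$
2. If $K$ stabilizes $P$, then there are $c_k$ stabilizing $p_k$ such that
$$\max_k|\mathcal T(p_k,c_k)(j\omega)|\le\kappa_m^2\,\|\mathcal T(P,K)(j\omega)\| .$$

*Proof.* Put $D=\mathrm{diag}(p_k)$ and $K_D=VKU$. Each $\mathcal T(D,K_D)$ is obtained from $\mathcal T(P,K)$ by multiplying on each side by one of $U^{\pm1},V^{\pm1}$. The two loops are therefore stable together, and their gains agree within a factor $\kappa_m^2$. This proves the first statement.

For the second, let $s_k$ and $q_k$ be the diagonal entries of $(I+DK_D)^{-1}$ and $K_D(I+DK_D)^{-1}$. Then $s_k+p_kq_k=1$. Since $p_k$ is strictly proper, $s_k(\infty)=1$, and $c_k=q_k/s_k$ is proper. The closed-loop maps of $(p_k,c_k)$ are $s_k$, $1-s_k$, $q_k$ and $s_kp_k$. These are diagonal entries of the corresponding maps of $(D,K_D)$, so they are stable and satisfy the bound. ∎

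For nonnegative scalar weights $w_{\mathcal T}(\omega)$, define the optimal performance
$$J(P)=\inf_{K\text{ stabilizing}}\ \max_{\mathcal T}\ \sup_\omega\ w_{\mathcal T}(\omega)\,\|\mathcal T(P,K)(j\omega)\| .$$
Theorem 4 gives
$$\kappa_m^{-2}\max_kJ(p_k)\le J(P)\le\kappa_m^2\max_kJ(p_k)$$
for every choice of weights. Up to this factor, the limitations of the MIMO plant are those of its $m$ scalar models.

**Example 3.** Without crampedness, the magnitude plot does not determine $J$ up to any fixed factor. Take unit weights and $P_t=G_t/(s+1)$, with $G_t$ from Example 2. Let $P_t^0=G_t(0)/(s+1)$, which has the same singular value plots. A constant SVD of $G_t(0)$, with unit gain in each scalar loop, gives $J(P_t^0)\le1$.

Suppose a controller achieves level $\ell$ for $P_t$, and let $\xi$ be the first column of $S_o$. The second column of $S_oP_t$ shows that $\|\xi(s)/(s+1)\|\le2\ell/t$ on the axis. Hence $\|\xi(1)\|\le4\ell/t$. Evaluating the first column of $I=S_o+P_tKS_o$ at $s=1$ gives $1\le4\ell/t+\ell/(2t)$. Thus $J(P_t)\ge t/5$.

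### B. A closed-form reduction

Suppose now that the field angle of $G(s)$ is at most $\delta<\pi$ throughout $\mathbb C_+$. By the maximum principle, this holds if $G$ is stable and $\Phi_\infty(G)\le\delta/2$. The design reduction can then be carried out explicitly, without $U$ and $V$. The resulting controller commutes with the plant, as sought in [4], and no eigenvectors are needed.

For a cramped matrix $C$, let $e_k$ and $\gamma_k$ be evaluated at its eigenvalues. Thus $e_k$ is the sum of the $k\times k$ principal minors of $C$. Define
$$Y_0=I,\qquad Y_k=I-CY_{k-1}/\gamma_k,\qquad E_k=Y_{k-1}-Y_k,\qquad k=1,\dots,m .\tag{6}$$
This is a normalized Faddeev–LeVerrier recursion.

**Lemma 8.** If $C$ is cramped with field angle at most $\delta<\pi$, then $\sum_kE_k=I$, $\mathrm{tr}E_k=1$, and
$$\|E_k\|_1,\quad\|CE_k/\gamma_k\|_1,\quad\|\gamma_kC^{-1}E_k\|_1\ \le\ \beta:=\big(m\sec(\delta/2)\big)^3 .$$

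*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Comparing coefficients in $(tI+C)\,\mathrm{adj}(tI+C)=\det(tI+C)I$ gives
$$\mathrm{adj}(tI+C)=\sum_{k=0}^{m-1}t^{m-1-k}e_kY_k,\qquad Y_m=0 .$$
The trace of the adjugate is the derivative of the determinant, so $\mathrm{tr}Y_k=m-k$. This proves the two identities.

The matrices to be estimated are unchanged by a scalar rotation of $C$. Assume therefore that $W(C)\subset\Sigma=\{w\ne0:|\angle w|\le\delta/2\}$, and put $\rho=\cos(\delta/2)$ and $R=Y_{k-1}/\gamma_k$. For a unit vector $x$, the expansion of the adjugate gives
$$e_k(C+\tau xx^*)=e_k(C)\,(1+\tau\,x^*Rx).$$
If $\tau\notin-\Sigma$, then $C+\tau xx^*$ is cramped, and the left side is nonzero by Lemma 2. Hence $W(R)\subset\Sigma\cup\{0\}$.

It follows that $R=H^{1/2}(I+jT)H^{1/2}$, where $H=(R+R^*)/2\ge0$ and $T$ is Hermitian with $\|T\|\le\tan(\delta/2)$. So $\|R\|_1\le\mathrm{tr}H/\rho\le|\mathrm{tr}R|/\rho$. We conclude that $\|Y_k\|_1\le m/\rho$ and $\|I-Y_k\|_1\le2m/\rho$ for all $k$.

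From (6),
$$\frac{CE_k}{\gamma_k}=(I-Y_k)-\frac{\gamma_{k+1}}{\gamma_k}(I-Y_{k+1}),\qquad\gamma_kC^{-1}E_k=Y_{k-1}-\frac{\gamma_k}{\gamma_{k-1}}Y_{k-2},$$
where the last terms are absent for $k=m$ and $k=1$, respectively. By (1), $|\gamma_{k+1}/\gamma_k|\le m^2/(4\rho^2)$. All three norms are thus at most $(2m/\rho)\big(1+m^2/(4\rho^2)\big)\le\beta$. ∎

**Theorem 5 (Closed-form design reduction).** Let $P=fG$ be strictly proper, where $G$ is $\mathbb C_+$-cramped with field angle at most $\delta<\pi$ throughout $\mathbb C_+$. Define $\gamma_k(s)$ and $E_k(s)$ from $C=G(s)$, and put $p_k=f\gamma_k$. The following statements hold at all frequencies and for all six maps.

1. Let $c_k$ stabilize $p_k$, with sensitivity $s_k=(1+p_kc_k)^{-1}$. Put $S=\sum_ks_kE_k$ and $K=P^{-1}(S^{-1}-I)$. Then $K$ is proper and stabilizes $P$, and
$$\|\mathcal T(P,K)(j\omega)\|\le\beta\sum_k|\mathcal T(p_k,c_k)(j\omega)| .$$
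2. Let $K$ stabilize $P$. Put $s_k=\mathrm{tr}(E_kS_o)$ and $c_k=(s_k^{-1}-1)/p_k$. Then $c_k$ is proper and stabilizes $p_k$, and
$$|\mathcal T(p_k,c_k)(j\omega)|\le\beta\,\|\mathcal T(P,K)(j\omega)\| .$$

*Proof.* By Lemma 8, the real rational matrices $E_k$, $PE_k/p_k$ and $p_kP^{-1}E_k$ have trace norm at most $\beta$ on $\mathbb C_+$, and hence are stable. They commute with $P$ and with each other. By (1), each $p_k$ is strictly proper.

In the first statement, $S(\infty)=I$ and $S_o=S_i=S$. Moreover,
$$I-S=\sum_k(1-s_k)E_k,\qquad KS=\sum_kc_ks_k\,(p_kP^{-1}E_k),\qquad SP=\sum_ks_kp_k\,(PE_k/p_k).$$
These formulas give stability and the bounds, and $K=(KS)S^{-1}$ is proper.

In the second statement, $\mathrm{tr}E_k=1$ gives $s_k(\infty)=1$ and $1-s_k=\mathrm{tr}\big(E_k(I-S_o)\big)$. Since $S_i=P^{-1}S_oP$, the formulas for $s_k$ and $1-s_k$ also hold with $S_i$ in place of $S_o$. Finally,
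$$c_ks_k=\mathrm{tr}\big((PE_k/p_k)\,KS_o\big),\qquad s_kp_k=\mathrm{tr}\big((p_kP^{-1}E_k)\,S_oP\big).$$
All these functions are stable, and $c_k=(c_ks_k)/s_k$ is proper. The bounds follow from $|\mathrm{tr}(XY)|\le\|X\|_1\|Y\|$. ∎

For $m=2$, one designs SISO loops for $\mathrm{tr}P$ and $\det P/\mathrm{tr}P$, and combines their sensitivities as
$$S=s_1\frac{P}{\mathrm{tr}P}+s_2\Big(I-\frac{P}{\mathrm{tr}P}\Big).$$

## VII. Conclusion

We have shown that a real rational system that is analytic and cramped in the open right half plane has a causal SVD whose conditioning is bounded in terms of the number of channels. For strictly proper plants in this class, feedback design with scalar weights reduces to SISO designs up to a factor depending only on that number. When the field angle is bounded away from $\pi$, the design reduction has a closed form and a polynomial constant.

The proof does not estimate $\kappa_m$ or the orders of the factors in (5). It remains open whether $\kappa_m$ can be taken polynomial in $m$, and whether uniformly conditioned factors can be computed efficiently from a state-space realization.

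## References

[1] J. C. Doyle and G. Stein, "Multivariable feedback design: Concepts for a classical/modern synthesis," *IEEE Trans. Automat. Control*, vol. 26, 1981.

[2] J. S. Freudenberg and D. P. Looze, *Frequency Domain Properties of Scalar and Multivariable Feedback Systems*. Springer, 1988.

[3] J. Chen, "Multivariable gain-phase and sensitivity integral relations and design trade-offs," *IEEE Trans. Automat. Control*, vol. 43, 1998.

[4] A. G. J. MacFarlane and J. J. Belletrutti, "The characteristic locus design method," *Automatica*, vol. 9, 1973.

[5] Y. S. Hung and A. G. J. MacFarlane, *Multivariable Feedback: A Quasi-Classical Approach*. Springer, 1982.

[6] M. Hovd, R. D. Braatz, and S. Skogestad, "SVD controllers for $H_2$-, $H_\infty$- and $\mu$-optimal control," *Automatica*, vol. 33, 1997.

[7] S. Weiss, I. K. Proudler, G. Barbarino, J. Pestana, and J. G. McWhirter, "On properties and structure of the analytic singular value decomposition," *IEEE Trans. Signal Process.*, vol. 72, 2024.

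[8] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[9] E. A. Nordgren, "On quasi-equivalence of matrices over $H^\infty$," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[10] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, "Phase analysis of MIMO LTI systems," arXiv:1904.03212, 2019.

[11] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, 2020.

[12] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, "A phase theory of multi-input multi-output linear time-invariant systems," *SIAM J. Control Optim.*, vol. 62, 2024.

[13] D. Zhao, W. Chen, and L. Qiu, "When small gain meets small phase," arXiv:2201.06041, 2022.

[14] J. Liang, D. Zhao, and L. Qiu, "Feedback stability under mixed gain and phase uncertainty," arXiv:2404.05609, 2024.

[15] S. Drury and M. Lin, "Singular value inequalities for matrices with numerical ranges in a sector," *Oper. Matrices*, vol. 8, 2014.

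[16] M. Marcus and L. Lopes, "Inequalities for symmetric functions and Hermitian matrices," *Canad. J. Math.*, vol. 9, 1957.

[17] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.*, vol. 76, 1962.

[18] J. B. Garnett, *Bounded Analytic Functions*, revised ed. Springer, 2007.

[19] N. K. Nikolski, *Treatise on the Shift Operator*. Springer, 1986.

[20] R. Mortini and B. D. Wick, "The Bass and topological stable ranks of $H^\infty_{\mathbb R}(\mathbb D)$ and $A_{\mathbb R}(\mathbb D)$," *J. Reine Angew. Math.*, vol. 636, 2009.

[21] D. Suárez, "Trivial Gleason parts and the topological stable rank of $H^\infty$," *Amer. J. Math.*, vol. 118, 1996.

[22] A. Brudnyi, "Banach-valued holomorphic functions on the maximal ideal space of $H^\infty$," *Invent. Math.*, vol. 193, 2013.

[23] D. Suárez, "Čech cohomology and covering dimension for the $H^\infty$ maximal ideal space," *J. Funct. Anal.*, vol. 123, 1994.

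[24] M. Heins, "A universal Blaschke product," *Arch. Math.*, vol. 6, 1955.

[25] G. Călugăreanu, H. F. Pop, and A. Vasiu, "Matrix invertible extensions over commutative rings. Part I: General theory," *J. Pure Appl. Algebra*, vol. 229, 2025.
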